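\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Cc}{\mathcal{C}_{\mathsf{coll}}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\GC}{\mathsf{GC}}
\newcommand{\Sh}{\widehat{\mathbf{S}}}
\newcommand{\sh}{\widehat{\mathbf{s}}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\nt}[1]{\|#1\|_{2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Gaussian Probe:\\ A Short Proof of the ScoreShield Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

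\begin{document}
\maketitle

\begin{abstract}
A matrix of cosine similarities can be published privately by adding Gaussian noise and returning the nearest valid Gram matrix. Razeghi and Parsa Rahimi, who call this mechanism \textsc{ScoreShield}, showed that under replacement of one of $n$ records the projection lowers the squared Frobenius risk from $\Theta(n^3)$ to $\mathcal{O}(n^2)$. They also gave a rank-dependent bound under a smoothness hypothesis. Existing proofs of the first bound import a random-matrix norm estimate, and the second was obtained from the geometry of tangent cones. We prove both from scratch in about half a page. The norm estimate becomes a single displayed calculation, in which the noise matrix is applied to one independent Gaussian vector. The cone geometry becomes a count of negative eigenvalues. At noise level $\sigma$ and rank $r$, the risk is at most $\min\{2.4\,\sigma n^{3/2},\,23\,\sigma^2nr\}$, with no smoothness hypothesis. We also prove the accompanying privacy guarantee, whose calibration has to be corrected for large $\varepsilon$.
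\end{abstract}

\section{Introduction}

Clustering, retrieval and recommendation can often be run on a table of pairwise similarities alone. Each record determines a whole row and column of that table, so hiding one record takes a large amount of noise. With independent Gaussian noise in every entry and fixed privacy parameters, the total squared error is of order $n^3$.

Much of this error can be removed afterwards, because the true table is positive semidefinite (PSD) with unit diagonal. The main result of Razeghi and Rahimi \cite[Contribution~1 and Section~3.2]{RR} quantifies the gain from projecting onto such matrices. At noise level $\sigma$, the risk falls from $\Theta(\sigma^2n^2)$ to $\mathcal{O}(\sigma n^{3/2})$. It is $\mathcal{O}(\sigma^2nr)$ at rank-$r$ matrices that satisfy a condition they call local Gram-smoothness.

We give a short, self-contained proof of this result. Its probabilistic content is the following line, where the $n\times n$ matrix $\mb Z$ and the vectors $\mb x,\mb y\in\R^n$ have independent standard normal entries:
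\[
\E\, e^{\nt{\mb Z}^2/8}\;\le\;\E\, e^{\nt{\mb Z\mb x}/2}\;=\;\E\, e^{\nt{\mb x}\nt{\mb y}/2}\;\le\;\E\, e^{(\nt{\mb x}^2+\nt{\mb y}^2)/4}\;=\;2^n .
\]

\paragraph{Main Contributions.}
\begin{enumerate}
\item \textbf{A Global Bound without Random-Matrix Theory:}
The line above uses only the scalar integrals $\E e^{tg}=e^{t^2/2}$ and $\E e^{g^2/4}=\sqrt2$ for $g\sim\mathcal N(0,1)$. It gives the $\mathcal O(\sigma n^{3/2})$ bound with no covering net, union bound, comparison theorem or concentration inequality.
\item \textbf{A Rank Bound without Tangent Cones:}
The error matrix has trace zero and at most $r$ negative eigenvalues. Together with the same line, this gives $\mathcal O(\sigma^2nr)$ at \emph{every} rank-$r$ Gram matrix. The extension matters, because Gram-smoothness turns out to force $r=n$ (Proposition~\ref{prop:smooth}).
\end{enumerate}

\paragraph{Positioning.}
The mechanism and the rates are those of \cite{RR,CA}; our subject is their proof. The main result is Theorem~\ref{thm:main}, and its entire proof is Appendices~\ref{app:proj}, \ref{app:probe} and~\ref{app:main}. The other short arguments cover the statements that accompany it in \cite{RR}. One of these, privacy for every $\varepsilon>0$, is false with the calibration used there (Remark~\ref{rem:false}). We prove it unchanged for $\varepsilon\le\log16\approx2.77$, and with a larger variance otherwise. The risk bounds hold for all $\sigma>0$ and are unaffected.

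\paragraph{Notation.}
We write $\nt{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. For matrices, $\ip{\mb A}{\mb B}=\mathrm{tr}(\mb A^\top\mb B)$ and $\nF{\mb A}^2=\ip{\mb A}{\mb A}$. The nearest-point map onto a closed convex set $\mathcal C$ is $\proj_{\mathcal C}$; for matrices it is taken in the Frobenius norm. Logarithms are natural, $t_+=\max\{t,0\}$, and $g$ is a standard normal scalar.

\paragraph{Related Work.}
Projecting a noisy answer onto the feasible set, and analyzing it through the optimality inequality of Lemma~\ref{lem:proj}, goes back in the privacy literature to Nikolov, Talwar and Zhang \cite{NTZ}. The shortest earlier proof of the $n^{3/2}$ rate that we know is that of Cohen-Addad \textit{et al.} \cite{CA}. They combine a projection inequality, nuclear--spectral duality, and the quoted estimate $\E\nt{\mb Z}\le2\sqrt n$. The proof in \cite{RR} has the same shape and quotes a bound for Wigner matrices. In both, the quoted estimate is the one substantial step. Bounds of this order are usually proved by Gaussian comparison or by a net of the sphere \cite{Ver}. We keep the two elementary steps and replace the third by Lemma~\ref{lem:probe}.

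\textit{Averaged moment generating functions:}
Linearizing a squared norm with an auxiliary Gaussian vector is a classical device, used for random vectors by Hsu, Kakade and Zhang \cite{HKZ}. Closest to Lemma~\ref{lem:probe} is the net-free operator-norm bound of Liu, Power and Chen \cite{LPC}, who also average over test vectors and retain only the top singular direction. They average over two spheres and need an estimate for ratios of Bessel functions. Zhivotovskiy \cite{Zhi} avoids nets by an entropic variational principle. Both works treat more general noise. For Gaussian noise, one Gaussian test vector and the inequality $2ab\le a^2+b^2$ suffice.

\textit{Low-rank adaptation:}
The rank bound in \cite{RR} uses Moreau's decomposition, the statistical dimension of a tangent cone, and the dimension of the rank-$r$ Gram manifold. In quantum tomography, projection onto PSD matrices of fixed trace is known to adapt to rank, with error controlled by the spectral norm of the noise \cite{XK,GKKT}. We carry that idea over to Gram matrices. The eigenvalue count we use appears in the comparison of trace and Hilbert--Schmidt distances by Coles, Cerezo and Cincio \cite{CCC}.

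\section{Preliminaries}

The three lemmas of this section are proved in Appendix~\ref{app:prelim}.

\paragraph{Setup.}
The private input is a matrix $\mb E\in\R^{n\times d}$ whose rows are unit vectors. Regime~(i) releases $\mb s=\mb E\mb q\in[-1,1]^n$ for a public unit vector $\mb q$. Regime~(ii), for $n\ge2$, releases $\mb S=\mb E\mb E^\top$, which belongs to the compact convex set
\[
\Cc=\{\mb X\in\R^{n\times n}:\ \mb X=\mb X^\top\succeq0,\ X_{ii}=1\text{ for all }i\}.
\]
This is the feasible set of \cite{RR}, since the further constraints $|X_{ij}|\le1$ listed there follow from the $2\times2$ principal minors.

\paragraph{Differential Privacy.}

\begin{definition}[Adjacency and Privacy]
Two inputs are \emph{record-level} adjacent (\textsc R) if they differ in one row. They are \emph{output-space} adjacent (\textsc O) if their Gram matrices are within Frobenius distance $\Delta_{\mathsf G}$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mb E)\in\mathcal T]\le e^\varepsilon\Pr[\mathcal M(\mb E')\in\mathcal T]+\delta$ for all adjacent $\mb E,\mb E'$ and all events $\mathcal T$.
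\end{definition}

For $\varepsilon>0$ and $\delta\in(0,1)$, put
\[
c_{\varepsilon,\delta}=\frac{2\log(2/\delta)}{\varepsilon^2},
\qquad
c^\star_{\varepsilon,\delta}=c_{\varepsilon,\delta}+\frac{(\varepsilon-\log16)_+}{\varepsilon^2}.
\]
The first constant is the one used in \cite{RR}.

\begin{lemma}[Gaussian Mechanism with Post-processing]\label{lem:dp}
Suppose that a vector-valued statistic $f$ moves by at most $\Delta>0$ in Euclidean norm between adjacent inputs. If $\mb w\sim\mathcal N(\mb 0,\sigma^2\mb I)$ and $\sigma^2\ge c^\star_{\varepsilon,\delta}\Delta^2$, then every measurable, possibly randomized, function of $f(\mb E)+\mb w$ is $(\varepsilon,\delta)$-DP.
\end{lemma}

\paragraph{Convex Geometry and Gaussian Noise.}

\begin{lemma}[Projection Inequality]\label{lem:proj}
Let $\mathcal C$ be a closed convex subset of a Euclidean space, let $\mb s\in\mathcal C$, and let $\mb h=\proj_{\mathcal C}(\mb s+\mb w)-\mb s$. Then $\ip{\mb h}{\mb h}\le\ip{\mb w}{\mb h}$.
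\end{lemma}

\begin{lemma}[Gaussian Probe]\label{lem:probe}
If $\mb Z\in\R^{n\times n}$ has i.i.d.\ $\mathcal N(0,1)$ entries, then $\E e^{\nt{\mb Z}^2/8}\le2^n$. In particular, $\E\nt{\mb Z}^2\le(8\log2)\,n$.
\end{lemma}

To compare with \cite{RR}, we write $\GC(\Cc)=\E\max_{\mb X\in\Cc}\ip{\mb Z}{\mb X}$ for the Gaussian complexity of $\Cc$.

\section{Analysis of the ScoreShield Framework}

\subsection{Similarity Score Vector Release}

\noindent\textbf{Sensitivity.}
Replacing a record moves one coordinate of $\mb s$ within $[-1,1]$, so we take $\Delta=2$.

\smallskip
\noindent\textbf{DP Mechanism.}
The output $\sh$ is obtained by clipping each coordinate of $\mb s+\mb w$ to $[-1,1]$, where $\mb w\sim\mathcal N(\mb 0,\sigma^2\mb I_n)$. By Lemma~\ref{lem:dp}, it is $(\varepsilon,\delta)$-DP when $\sigma^2\ge4c^\star_{\varepsilon,\delta}$. Without clipping, the risk is $n\sigma^2$.

\begin{proposition}[Risk of Vector Release]\label{prop:vec}
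If $a(\mb s)$ coordinates of $\mb s$ equal $\pm1$, then
\[
\E\nt{\sh-\mb s}^2\le\min\Bigl\{\sigma^2\bigl(n-\tfrac12a(\mb s)\bigr),\ \sigma n\sqrt{2/\pi}\Bigr\}.
\]
For fixed $\sigma$, the worst-case risk over $\mb s\in[-1,1]^n$ is $\Theta(n)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:vec}. \end{proof}

\subsection{Similarity Score Matrix Release}

\noindent\textbf{Sensitivity.}
Under (\textsc O) we take $\Delta=\Delta_{\mathsf G}$. Under (\textsc R), at most $2(n-1)$ entries of $\mb S$ change, each by at most $2$, so we take $\Delta^2=8(n-1)$. Negating one of $n$ equal rows attains this value.

\smallskip
\noindent\textbf{DP Mechanism.}
With $\mb Z$ as in Lemma~\ref{lem:probe}, the output is
\[
\Sh=\proj_{\Cc}(\mb S+\mb W),\qquad \mb W=\sigma\mb Z .
\]
By Lemma~\ref{lem:dp}, applied in $\R^{n^2}$, it is $(\varepsilon,\delta)$-DP when $\sigma^2\ge c^\star_{\varepsilon,\delta}\Delta^2$. The same holds for any approximate projection computed from $\mb S+\mb W$. Replacing $\mb W$ by $\mb G=\frac12(\mb W+\mb W^\top)$ leaves $\Sh$ unchanged, because $\mb W-\mb G$ is orthogonal to every symmetric matrix.

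\paragraph{Risk Scaling: Before and After Projection.}
The entries of $\mb G$ have variance $\sigma^2$ on the diagonal and $\sigma^2/2$ elsewhere. The na\"ive release $\mb S+\mb G$ therefore has risk $\frac12n(n+1)\sigma^2$.

\begin{theorem}[Risk of Gram Matrix Release]\label{thm:main}
For every $\sigma>0$ and every $\mb S\in\Cc$ of rank $r$,
\begin{align}
\E\nF{\Sh-\mb S}^2&\le\sigma\,\GC(\Cc)\le2.4\,\sigma n^{3/2},\label{eq:global}\\
\E\nF{\Sh-\mb S}^2&\le23\,\sigma^2nr,\label{eq:rank}\\
\E\nF{\Sh-\mb S}^2&\le\tfrac12n(n-1)\,\sigma^2.\label{eq:full}
\end{align}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Substituting $\sigma^2=c\,\Delta^2$ gives the table below. The choice $c=c_{\varepsilon,\delta}$ recovers all six rates of \cite{RR}, for every $\varepsilon$ and $\delta$. The choice $c=c^\star_{\varepsilon,\delta}$ gives the rates at the calibration of Lemma~\ref{lem:dp}.

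\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Adjacency}&\textbf{Na\"ive risk (exact)}&\textbf{Global bound}&\textbf{Rank-$r$ bound}\\
\midrule
(\textsc R)&$4\,n(n^2-1)\,c$&$7\,n^2\sqrt c$&$184\,n^2r\,c$\\
(\textsc O)&$\frac12n(n+1)\Delta_{\mathsf G}^2\,c$&$2.4\,n^{3/2}\Delta_{\mathsf G}\sqrt c$&$23\,nr\,\Delta_{\mathsf G}^2\,c$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textit{Comparison with the Conditional Local Bound.}
Write $\mb S=\mb F\mb F^\top$ with $\mb F\in\R^{n\times r}$. Gram-smoothness at $\mb S$ means that the tangent cone $\mathsf{cl}\{t(\mb X-\mb S):t\ge0,\ \mb X\in\Cc\}$ equals the space of matrices $\mb F\mb D^\top+\mb D\mb F^\top$, $\mb D\in\R^{n\times r}$, that have zero diagonal. Under this hypothesis, the risk bound in \cite{RR} is $\sigma^2\bigl(n(r-1)-\frac12r(r-1)\bigr)$. Theorem~\ref{thm:main} contains that bound with its exact constant.

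\begin{proposition}[Gram-Smoothness Forces Full Rank]\label{prop:smooth}
If Gram-smoothness holds at $\mb S$, then $r=n$, and the conditional bound coincides with Eq.~\eqref{eq:full}.
\end{proposition}
\begin{proof} See Appendix~\ref{app:compare}. \end{proof}

\section{Conclusion}

Both Gram-risk bounds for \textsc{ScoreShield} follow from the projection inequality and one Gaussian integral. The global bound uses that the output is PSD with trace $n$. The rank bound uses that the error is traceless and nonnegative on the kernel of $\mb S$.

\section{Limitations and Future Works}

As in \cite{RR}, the risk bounds concern one release and the exact projection. We do not revisit the separate results of that paper on verification thresholds or on the alternating-projection solver. We have not optimized constants: Lemma~\ref{lem:probe} gives $\E\nt{\mb Z}\le2.36\sqrt n$, whereas Gaussian comparison gives $2\sqrt n$. We also prove no lower bound over all private mechanisms.

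\appendix

\section{Extended Preliminaries}\label{app:prelim}

\subsection{Differential Privacy}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We follow the usual privacy-loss argument \cite{DR}. Let $P,Q$ be the laws of the noisy statistic at adjacent inputs $\mb E,\mb E'$. Put $a=\varepsilon\sqrt{c^\star_{\varepsilon,\delta}}$ and $\mu=\nt{f(\mb E)-f(\mb E')}/\sigma$, so that $\mu\le\varepsilon/a$. We may assume $\mu>0$. Under $P$, the variable $L=\log(dP/dQ)$ has the law of $\mu^2/2+\mu g$.

Let $\phi\in[0,1]$ be the probability, given the noisy statistic, that the final output lies in a given event. Splitting according to whether $L\le\varepsilon$ gives
\[
\E_P\phi-e^\varepsilon\,\E_Q\phi\;\le\;P[L>\varepsilon]
=\Pr\Bigl[g>\frac\varepsilon\mu-\frac\mu2\Bigr]\;\le\;\Pr[g>t],
\qquad t=a-\frac{\varepsilon}{2a}.
\]
Since $a^2\ge\log4+(\varepsilon-\log16)_+\ge\varepsilon/2$, we have $t\ge0$. Also $t^2\ge a^2-\varepsilon\ge2\log\frac1{2\delta}$. Hence $\Pr[g>t]\le\frac12e^{-t^2/2}\le\delta$.
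\end{proof}

\begin{remark}[A correction is necessary for large $\varepsilon$]\label{rem:false}
The classical calibration is known to fail for large $\varepsilon$ \cite{BW,Zhao}, and projection does not repair it. Take $n=2$, adjacency (\textsc R), and $\sigma^2=8c_{\varepsilon,\delta}$. Then $\widehat S_{12}$ is $S_{12}+2\sqrt{c_{\varepsilon,\delta}}\,g$ clipped to $[-1,1]$. The event $\widehat S_{12}=1$ has probability $\frac12$ when $S_{12}=1$, and at most $\frac12e^{-1/(2c_{\varepsilon,\delta})}$ at an adjacent input with $S_{12}=-1$. Privacy would require
\[
\tfrac12\le\tfrac12\exp\Bigl(\varepsilon-\frac{\varepsilon^2}{4\log(2/\delta)}\Bigr)+\delta .
\]
At $(\varepsilon,\delta)=(100,10^{-4})$ the exponent is below $-150$, so this fails. Regime~(i) with $n=1$ gives the same calculation. Thus Theorems~3.1 and~3.4 of \cite{RR} cannot hold for all $\varepsilon>0$ as stated.
\end{remark}

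\subsection{Convex Geometry}\label{app:proj}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
For $t\in[0,1]$, the point $\mb s+t\mb h$ lies in $\mathcal C$. Its squared distance from $\mb s+\mb w$ is $\ip{t\mb h-\mb w}{t\mb h-\mb w}$, and this is smallest at $t=1$. The derivative there, $2\ip{\mb h-\mb w}{\mb h}$, is therefore at most $0$.
\end{proof}

\subsection{The Gaussian Probe}\label{app:probe}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $\mb x,\mb y\sim\mathcal N(\mb 0,\mb I_n)$ be independent of each other and of $\mb Z$. We integrate $e^{\nt{\mb Z\mb x}/2}$ in both orders.

For fixed $\mb Z$, choose a unit vector $\mb u$ with $\nt{\mb Z^\top\mb u}=\nt{\mb Z}$. Then $\nt{\mb Z\mb x}\ge\mb u^\top\mb Z\mb x\sim\mathcal N(0,\nt{\mb Z}^2)$, so $\E_{\mb x}e^{\nt{\mb Z\mb x}/2}\ge e^{\nt{\mb Z}^2/8}$. For fixed $\mb x$, the coordinates of $\mb Z\mb x$ are i.i.d.\ $\mathcal N(0,\nt{\mb x}^2)$, so $\mb Z\mb x$ has the law of $\nt{\mb x}\,\mb y$. Therefore
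\[
\E\, e^{\nt{\mb Z}^2/8}\le\E\, e^{\nt{\mb Z\mb x}/2}=\E\, e^{\nt{\mb x}\nt{\mb y}/2}\le\E\, e^{(\nt{\mb x}^2+\nt{\mb y}^2)/4}=\bigl(\E\, e^{g^2/4}\bigr)^{2n}=2^n .
\]
Jensen's inequality gives $\E\nt{\mb Z}^2\le(8\log2)\,n$.
\end{proof}

\section{Supplementary Details for Regime~(i): Omitted Proofs}\label{app:vec}

\begin{proof}[Proof of Proposition~\ref{prop:vec}]
Clipping gives $|\widehat s_i-s_i|\le|w_i|$. If $s_i=\pm1$, the error vanishes whenever $w_i$ has the sign of $s_i$, so that coordinate contributes at most $\sigma^2/2$. This proves the first bound. For the second, Lemma~\ref{lem:proj} and $\E\ip{\mb w}{\mb s}=0$ give $\E\nt{\sh-\mb s}^2\le\E\ip{\mb w}{\sh}\le\sum_i\E|w_i|=\sigma n\sqrt{2/\pi}$. At $\mb s=\mb 0$ the risk equals $n\,\E\min\{\sigma^2g^2,1\}$, which proves the last claim.
\end{proof}

\section{Supplementary Details for Regime~(ii): Omitted Proofs}

\subsection{Risk of Gram Matrix Release}\label{app:main}

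\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mb H=\Sh-\mb S$. Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:basic}
\nF{\mb H}^2\le\sigma\ip{\mb Z}{\mb H}.
\end{equation}
For any symmetric matrix with spectral decomposition $\mb A=\sum_j\alpha_j\mb u_j\mb u_j^\top$,
\begin{equation}\label{eq:dual}
\ip{\mb Z}{\mb A}=\sum_j\alpha_j\,\mb u_j^\top\mb Z\mb u_j\le\nt{\mb Z}\sum_j|\alpha_j|.
\end{equation}

\noindent\textit{Global bound.}
The eigenvalues of any $\mb X\in\Cc$ are nonnegative and sum to $n$, so $\ip{\mb Z}{\mb X}\le n\nt{\mb Z}$. Since $\E\ip{\mb Z}{\mb S}=0$, Eq.~\eqref{eq:basic} and Lemma~\ref{lem:probe} give
\[
\E\nF{\mb H}^2\le\sigma\,\E\ip{\mb Z}{\Sh}\le\sigma\,\GC(\Cc)\le\sigma n\,\E\nt{\mb Z}\le\sqrt{8\log2}\;\sigma n^{3/2}\le2.4\,\sigma n^{3/2}.
\]

\noindent\textit{Rank bound.}
The eigenvalues $h_j$ of $\mb H$ sum to $0$. At most $r$ of them are negative, because $\mb v^\top\mb H\mb v=\mb v^\top\Sh\mb v\ge0$ on $\ker\mb S$, which has codimension $r$. By Cauchy--Schwarz,
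\[
\sum_j|h_j|=2\sum_{j:\,h_j<0}|h_j|\le2\sqrt r\,\nF{\mb H}.
\]
Eqs.~\eqref{eq:basic} and~\eqref{eq:dual} now give $\nF{\mb H}\le2\sigma\sqrt r\,\nt{\mb Z}$. By Lemma~\ref{lem:probe},
\[
\E\nF{\mb H}^2\le(32\log2)\,\sigma^2nr\le23\,\sigma^2nr.
\]

\noindent\textit{Dimension bound.}
Let $\mb G_0$ be $\mb G$ with its diagonal set to zero. As $\mb H$ is symmetric with zero diagonal, the right side of Eq.~\eqref{eq:basic} equals $\ip{\mb G_0}{\mb H}$. Hence $\nF{\mb H}\le\nF{\mb G_0}$, and $\E\nF{\mb G_0}^2=\frac12n(n-1)\sigma^2$.
\end{proof}

\subsection{Gram-Smoothness and Gaussian Complexity}\label{app:compare}

Neither argument below is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Suppose that $\mb S\mb v=\mb 0$ for a unit vector $\mb v$. Then $\mb F^\top\mb v=\mb 0$, so $\mb v^\top(\mb F\mb D^\top+\mb D\mb F^\top)\mb v=0$ for every $\mb D$. But $\mb I-\mb S$ lies in the tangent cone, and $\mb v^\top(\mb I-\mb S)\mb v=1$. Gram-smoothness thus requires $r=n$, in which case $n(r-1)-\frac12r(r-1)=\frac12n(n-1)$.
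\end{proof}

\begin{remark}[The Gaussian complexity has order $n^{3/2}$]
Lemma~2.13 of \cite{RR} also bounds $\GC(\Cc)$ from below, by a code construction and Sudakov minoration. The greedy choice of signs known from spin glasses \cite{ALR} does this directly. Set $\xi_1=1$. For $k\ge2$, let $\xi_k\in\{\pm1\}$ be the sign of $b_k=\sum_{j<k}(Z_{jk}+Z_{kj})\xi_j$. The earlier signs depend only on the leading $(k-1)\times(k-1)$ block of $\mb Z$, so $b_k\sim\mathcal N(0,2(k-1))$. Since $\boldsymbol\xi\boldsymbol\xi^\top\in\Cc$,
\[
\GC(\Cc)\ge\E\Bigl[\mathrm{tr}\,\mb Z+\sum_{k=2}^n|b_k|\Bigr]=\frac2{\sqrt\pi}\sum_{m=1}^{n-1}\sqrt m\ge\frac{4}{3\sqrt\pi}\,(n-1)^{3/2}.
\]
Together with Eq.~\eqref{eq:global}, this gives $\GC(\Cc)=\Theta(n^{3/2})$.
\end{remark}

\end{document}
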